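# Fair Multi-Objective Multi-Agent Bandits: Logarithmic Regret on Every Instance and the Exact Cost of Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Nash social welfare (NSW) regret in multi-objective multi-agent bandits with heterogeneous rewards and random communication graphs. The known guarantees are polynomial in the horizon: $\tilde O(T^{3/4})$ in this model and $\tilde O(\sqrt T)$ with a central learner. We prove that $O(\log T)$ regret is attainable on every instance, with no uniqueness or nondegeneracy assumption. This settles a question left open by Hossain, Micha and Shah. The known centralized UCB algorithms do not have this property: they incur $\Omega(T^{1/3})$ regret on a fixed two-armed instance.

We then determine the optimal constant. One decentralized algorithm has regret at most $(L+V+o(1))\log T$ on every instance, and $O(\sqrt T\log^2T)$ in the worst case. Here $L$ is the cost of ruling out useless arms and $V$ is an explicit cost of balancing the useful ones. Every consistent algorithm, even a centralized one, pays $L+V$ on almost every instance.

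## 1 Introduction

A bandit learner repeatedly chooses an arm and sees only that arm's reward. Two guarantees describe the classical problem. The worst-case regret has order $\sqrt T$, while on each fixed instance it has order $\log T$, with a constant identified by Lai and Robbins [17].

When a decision serves several parties, no single arm need suit them all. Hossain, Micha and Shah [14] therefore proposed learning the distribution over arms that maximizes the product of the parties' expected utilities. They proved an $\tilde O(\sqrt T)$ regret bound for a UCB algorithm and left open an instance-dependent logarithmic bound. Subsequent work improved the worst-case theory [15, 24].

Wang and Xu [23] brought this objective to a network of agents with heterogeneous vector rewards. They report $O(\log T)$ regret for Pareto efficiency and $\tilde O(T^{3/4})$ for NSW, and they interpret the difference as an unavoidable cost of fairness.

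A logarithmic bound for NSW faces two obstacles. The optimal distribution moves continuously with the unknown means, so estimation never ends. In addition, an arm can be absent from every optimal distribution and yet have zero first-order gap, so that no amount of data rules it out.

This leads to two research questions. (1) Is logarithmic NSW regret possible on every instance? (2) If so, what exactly does fairness cost?

### 1.1 Contributions

For the first question, we introduce **Diluted Elimination**. It has a finite-time $O(\log T)$ bound on every instance and every connected network, with polynomial dependence on the instance parameters (Theorem 1). The result is new even for one central learner. We also show that the UCB algorithms of [14, 15] admit no such bound (Proposition 1).

For the second question, we introduce **Certified Dilution**. It attains $(L+V+o(1))\log T$ on every instance and $O(\sqrt T\log^2T)$ uniformly (Theorem 2). The constant $L+V$ is optimal on almost every instance (Theorem 3) and does not depend on the network. Fairness therefore changes the coefficient of $\log T$ but not the rate.

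Related work and the origins of our tools are discussed in Appendix A.1.

## 2 Problem Formulation

There are $N$ agents, $K$ arms, $D$ objectives and a known horizon $T$. An *instance* $\nu=(\nu_{ik})$ assigns an arbitrary law on $[0,1]^D$ to each agent $i$ and arm $k$. In round $t$, agent $i$ chooses a distribution $p_i^t$, draws an arm $k$ from it, and observes an independent sample $X_{ik}\sim\nu_{ik}$.

The agents are the vertices of a connected graph. In each round, each edge is present independently with probability $\rho>0$, and agents exchange messages along the edges present.

### 2.1 Nash Social Welfare Setting

There are $M$ preference vectors. Each is a probability vector on the objectives and is known to at least one agent. They form the rows of a matrix $W$. For laws $\lambda=(\lambda_1,\dots,\lambda_N)$, write
$$u(\lambda)=\frac1N\sum_iW\,\mathrm{mean}(\lambda_i).$$
The utility matrix $\mu\in[0,1]^{M\times K}$ has columns $\mu_k=u(\nu_{1k},\dots,\nu_{Nk})$. Define
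$$\mathrm{NSW}(p,\mu)=\prod_{j=1}^M(\mu p)_j,\qquad F^*=\max_p\mathrm{NSW}(p,\mu),\qquad r(p)=F^*-\mathrm{NSW}(p,\mu),$$
$$R_T=\mathbb E\sum_{i=1}^N\sum_{t=1}^Tr(p_i^t).$$
The model of [23] is the case $M=N$. The model of [14, 15] is the case $N=1$, $W=I$. We assume $F^*>0$, since otherwise the regret is zero.

### 2.2 Gaps and Bases

By strict concavity of $\sum_j\log u_j$, all optimal distributions give the same utility vector $u^*$. Define the *prices* $g_j=1/u_j^*$ and the *gaps*
$$\Delta_k=F^*(M-g\cdot\mu_k),\qquad G=\{k:\Delta_k=0\}.$$
A distribution $p$ of positive value is optimal exactly when
$$\sum_j\mu_{jk}/(\mu p)_j\le M\quad\text{for all }k,\tag{1}$$
and then equality holds on its support. Hence $0\le\Delta_k\le M$, and optimal distributions are supported on $G$.

Let $\mathcal P(A)$ be the distributions supported on $A$. Set $v(A)=\max_{p\in\mathcal P(A)}\mathrm{NSW}(p,\mu)$, with $v(\emptyset)=0$. Call $A$ *sufficient* if $v(A)=F^*$, and call a minimal sufficient set a *basis*. The *support gap* is
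$$\gamma=F^*-\max\{v(A):v(A)<F^*\}\in(0,F^*].$$

The columns indexed by a basis $A$ are linearly independent. Indeed, $g\cdot\mu_k=M$ on $A$, so the coefficients of a dependence would sum to zero, and moving along it would shrink the support. Thus $\mathcal P(A)$ contains a unique optimal distribution $p^A$, and its support is $A$. An instance may have several bases, and $G$ may contain arms that belong to none.

## 3 Diluted Elimination

Our first algorithm exploits one estimated basis and explores the undecided arms with small probabilities.

### 3.1 Methodology

Both of our algorithms run in blocks. After a block, each agent forms a summary of its counts and rewards, and attaches its preference vectors to the first one. Agents relay the summaries of the two most recent blocks to their neighbors. Until an agent holds all $N$ summaries, it repeats its last distribution and discards the observations. Ties are broken by a fixed rule, so all agents compute the same plan for the next block.

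We describe the *synchronous run*, which omits the waiting rounds and stops after $T$ rounds. Throughout, $\hat\mu_k$ is the average over agents of their empirical utility vectors for arm $k$, with empty averages set to zero. The function $\hat v$ is $v$ computed from $\hat\mu$, and $e_k$ is the $k$th unit vector.

> **Algorithm 1: Diluted Elimination**
>
> **Initialization.** Set $m=\lceil4\log(3NMKT^2)\rceil$ and $H=[K]$, and let $\hat p$ be uniform.
>
> **For** $s=1,2,\dots$, with $\varepsilon_s=2^{-s/2}$:
>
> 1. For $h_s=Km8^s$ rounds, every agent plays $\left(1-4^{-s}\frac{|H|}K\right)\hat p+\frac{4^{-s}}K\sum_{k\in H}e_k$.
> 2. Compute $\hat\mu$ from this block alone, and set $\hat F=\hat v(H)$.
> 3. Set $A=H$. For each $k\in H$ in increasing order, delete $k$ from $A$ if $|A|>1$ and $\hat v(A\setminus\{k\})\ge\hat F-2M\varepsilon_s$.
> 4. Let $\hat p$ maximize $\mathrm{NSW}(\cdot,\hat\mu)$ on $\mathcal P(A)$.
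> 5. Replace $H$ by the set of $k\in H$ for which some $p\in\mathcal P(H)$ has $p_k\ge\sqrt{\varepsilon_s}$ and $\mathrm{NSW}(p,\hat\mu)\ge\hat F-3M^2\varepsilon_s$.

Each agent performs $O(K\log T)$ maximizations of a log-concave function over a polytope.

### 3.2 Analysis

The proofs for this section are in Appendices A.2 and A.3.

#### 3.2.1 Key Decomposition and Error Bounds

The regret of a distribution splits into a linear part, given by the gaps, and a quadratic part. Write $d(p)=\|\mu p-u^*\|_1$.

**Lemma 1.**

(a) For every $p$,
$$\max\left\{\frac{\Delta\cdot p}M,\ \frac{\gamma\,d(p)^2}{3M^2}\right\}\le r(p)\le\Delta\cdot p+\frac{d(p)^2}2.$$

(b) Every $p$ can be written as $(1-\tau)p^\circ+\tau q$, where $p^\circ$ is a mixture of the distributions $p^A$, $q$ is a distribution, and $0\le\tau\le\min\{1,d(p)/\gamma\}$.

(c) Let $A$ be sufficient, and let $\mu'\in[0,1]^{M\times K}$ be within $\varepsilon$ of $\mu$ entrywise on $A$. If $p'$ maximizes $\mathrm{NSW}(\cdot,\mu')$ on $\mathcal P(A)$, then $d(p')\le6M^4\varepsilon/\gamma^2$.

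Part (a) explains dilution. Taking $n$ samples of a zero-gap arm consecutively can cost order $n$. Spreading them over $h$ otherwise optimal rounds costs only $O(n^2/h)$.

The next lemma accounts for the network.

**Lemma 2.** Conditionally on the synchronous run, each agent waits at most $4N/\rho$ rounds in expectation after each block.

#### 3.2.2 Regret Bound

**Theorem 1 (NSW regret of Diluted Elimination).** There is a universal constant $C$ such that, for every instance and every $T$,
$$R_T\le CNM^{12}\left(\frac K{\gamma^5}+\sum_{k\notin G}\frac1{\Delta_k^3}\right)\log(2NMKT)+\frac{CN^2}\rho\log(2T).$$

#### 3.2.3 Discussion and Comparison

The coefficient is finite on every instance; we have not optimized its exponents. The theorem also gives logarithmic regret for the geometric mean, because
$$(F^*)^{1/M}-\mathrm{NSW}(p,\mu)^{1/M}\le(F^*)^{1/M-1}r(p).$$
For $M\ge2$, the worst-case regret for that objective is $T^{1-1/M}$ up to logarithmic factors [24].

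The existing optimistic rules cannot give such a result.

**Proposition 1.** Let $N=1$, $M=D=K=2$ and $W=I$, with deterministic rewards $(1,\frac12)$ and $(0,1)$. Let $n_k$ be the current count of arm $k$. After pulling each arm once, both rules below have $R_T=\Omega(T^{1/3})$.

(i) The rule of [14]: maximize $\mathrm{NSW}(p,\hat\mu)+c_t\sum_kp_k/\sqrt{n_k}$, where $c_t\ge1$.

(ii) The efficient rule of [15]: maximize $\mathrm{NSW}(p,U)$, where $1\le\Lambda=O(\log T)$ and
$$U_{jk}=\min\left\{1,\ \hat\mu_{jk}+\sqrt{12(1-\hat\mu_{jk})\Lambda/n_k}+12\Lambda/n_k\right\}.$$

## 4 Certified Dilution

Our second algorithm attains the optimal constant while keeping a worst-case guarantee.

### 4.1 Methodology

A short pilot is used to plan the cheapest experiment that identifies $G$ and the bases. The agents then track the empirical optimum on one basis. Before each block they try to certify that their proposed distribution has small regret, and they use optimism only if this fails.

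Set $\ell=\log T$, $\eta=\ell^{-0.01}$ and $h=\lceil\ell^{1.3}\rceil$. For $T<100$ the agents play uniformly.

To form histograms, agents round each reward coordinate randomly and without bias to an adjacent multiple of $1/\lceil\log\ell\rceil$. Laws and instances on these points are called *grid laws* and *grid instances*. For an instance $\lambda$, let $G(\lambda)$ be its zero-gap set, or $[K]$ if its optimal value is zero.

> **Algorithm 2: Certified Dilution**
>
> **Stage 1 (pilot).** Each agent pulls each arm $\lceil\ell^{0.9}\rceil$ times. The histograms form an instance $\tilde\nu$, with regret function $\tilde r$, prices $\tilde g$ and gaps $\tilde\Delta$. Set $\tilde G=\{k:\tilde\Delta_k\le\eta\}$.
>
> **Stage 2 (test).** Choose $p_i^1,\dots,p_i^h$ for every agent to minimize $\sum_{i,s}\tilde r(p_i^s)$. The expected counts $x_{ik}=\sum_sp^s_{ik}$ must satisfy:
>
> - (P1) $x_{ik}\ge\ell^{0.9}$ for all $k$, and $x_{ik}\ge2\ell^{1.1}$ for $k\in\tilde G$.
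> - (P2) For $k\notin\tilde G$, $\sum_ix_{ik}\mathrm{KL}(\kappa_i\|\lambda_i)\ge(1+3\eta)\ell$ for all grid laws with $\max_i\|\kappa_i-\tilde\nu_{ik}\|_1\le\eta$ and $\tilde g\cdot u(\lambda)\ge M-\eta$.
>
> Use uniform distributions if this is infeasible or $\tilde\nu$ has optimal value zero. Execute the plan. From this block's counts $n_{ik}$ and histograms $\hat\nu_{ik}$, form
> $$\mathcal C=\Big\{\text{grid instances }\lambda:\sum_{i,k}n_{ik}\mathrm{KL}(\hat\nu_{ik}\|\lambda_{ik})\le(1+\eta)\ell\Big\},\qquad\hat G=\bigcup_{\lambda\in\mathcal C}G(\lambda).$$
> If $n_{ik}<\ell^{1.1}$ for some $i$ and $k\in\hat G$, *retry* once: each agent pulls each arm $\lceil\ell^{1.1}\rceil$ times, and $\hat\nu,\mathcal C,\hat G$ are recomputed from these pulls alone.
>
> With $\hat v$ computed from $\hat\nu$, let $\mathcal A$ be the family of minimal nonempty $A\subseteq\hat G$ with $\hat v(A)\ge\hat v(\hat G)-\eta$. Let $A_1$ be its lexicographically first member.
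>
> **Stage 3 (tracking).** A block that starts after $t$ rounds has length $\lceil\sqrt t\rceil$. At its start:
>
> 1. Compute $\hat\mu$ and the counts $n_{ik}$ from all unrounded observations so far.
> 2. For $k\in\hat G$, set $\omega_k=\sqrt{2\ell/\min_in_{ik}}$ and $\mu^\pm_{jk}=\hat\mu_{jk}\pm\omega_k$, clipped to $[0,1]$.
> 3. For $A\in\mathcal A$, let $\hat p^A$ maximize $\mathrm{NSW}(\cdot,\hat\mu)$ on $\mathcal P(A)$. With $\alpha=\ell^{-2}$ and $\beta=(\ell t)^{-1/2}$, set
> $$q=(1-\alpha-\beta)\hat p^{A_1}+\frac\alpha{|\mathcal A|}\sum_{A\in\mathcal A}\hat p^A+\beta\,\mathrm{Unif}(\hat G).$$
> 4. Let $p^+$ maximize $\mathrm{NSW}(\cdot,\mu^+)$ on $\mathcal P(\hat G)$. All agents play $q$ if
> $$\mathrm{NSW}(p^+,\mu^+)-\mathrm{NSW}(q,\mu^-)\le\ell^2/\sqrt t,\tag{2}$$
> and play $p^+$ otherwise.

### 4.2 Analysis

The proofs for this section are in Appendices A.4 and A.5.

#### 4.2.1 Key Decomposition and Error Bounds

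**The cost of exclusion.** For $x\in\mathbb R_+^K$, let $\mathrm{cost}(x)$ be the infimum of $\sum_s\tau_sr(p^s)$. It is taken over finite families of durations $\tau_s\ge0$ and distributions $p^s$ with $\sum_s\tau_sp^s_k\ge x_k$ for all $k\notin G$. This function is nondecreasing, subadditive and positively homogeneous. Moreover,
$$\Delta\cdot x/M\le\mathrm{cost}(x)\le\Delta\cdot x,\qquad\mathrm{cost}(p)\le r(p).\tag{3}$$
The first two inequalities follow from Lemma 1(a). For the upper one, mix weight $\varepsilon$ of arm $k$ into an optimal distribution for duration $x_k/\varepsilon$, and let $\varepsilon\to0$. In particular, $\mathrm{cost}$ is convex and Lipschitz.

For allocations $x=(x_1,\dots,x_N)$ with $x_i\in\mathbb R_+^K$, and with the convention $0\cdot\infty=0$, define
$$I_k(x)=\inf_{\lambda:\ g\cdot u(\lambda)\ge M}\ \sum_ix_{ik}\mathrm{KL}(\nu_{ik}\|\lambda_i),$$
$$L=\inf\Big\{\sum_i\mathrm{cost}(x_i):I_k(x)\ge1\text{ for all }k\notin G\Big\}.$$
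Here the $\lambda_i$ range over all laws on $[0,1]^D$. Since $F^*g\cdot WX\in[0,M]$, Pinsker's inequality shows that $x_{ik}=M^2/(2N\Delta_k^2)$ is feasible. Hence $L\le\sum_{k\notin G}M^2/(2\Delta_k)$.

**The cost of balancing.** Fix a basis $A$ and put $a_k=\mathrm{diag}(g)\mu_k$ for $k\in A$. Let $\Pi$ be the orthogonal projection onto their span, and let $(b_k)$ be the dual basis of that span. Define
$$J_k=b_k\mathbf 1^\top-p_k^A\Pi,\qquad\Sigma_k=\frac1N\sum_i\mathrm{Cov}\big(\mathrm{diag}(g)WX_{ik}\big),$$
$$V_A=\frac{F^*}2\sum_{k\in A}\frac{\mathrm{tr}(J_k\Sigma_kJ_k^\top)}{p_k^A},\qquad V=\max_{A\text{ a basis}}V_A.$$

**Lemma 3.**

(a) For $p\in\mathcal P(G)$, put $y(p)=\mathrm{diag}(g)\mu p-\mathbf 1$. Then $r(p)=\frac{F^*}2\|y(p)\|_2^2+O(\|y(p)\|_2^3)$.

(b) Let $A$ be a basis. For $\mu'$ near $\mu$, the maximizer $p'$ of $\mathrm{NSW}(\cdot,\mu')$ on $\mathcal P(A)$ is unique and smooth in $\mu'$. With $\xi_k=\mathrm{diag}(g)(\mu_k'-\mu_k)$,
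$$y(p')=\sum_{k\in A}J_k\xi_k+O\Big(\sum_{k\in A}\|\xi_k\|_2^2\Big).$$

#### 4.2.2 Regret Bound

**Theorem 2 (NSW regret of Certified Dilution).**

(a) On every instance, $\displaystyle\limsup_{T\to\infty}R_T/\log T\le L+V$.

(b) For $T\ge2$, $\sup_\nu R_T\le C\sqrt T\log^2T$, where $C$ depends only on $N,M,K,D,\rho$.

Call an algorithm *consistent* if $R_T=o(T^a)$ for every $a>0$ and every instance. It may know $T$ and be fully centralized.

**Theorem 3 (Matching lower bound).** Fix a consistent algorithm.

(a) On every instance, $\displaystyle\liminf_{T\to\infty}R_T/\log T\ge L$.

(b) Let $\nu$ be any instance whose laws have nonsingular covariance matrices. For $\theta\in\mathbb R^{NKD}$, define $\nu^\theta_{ik}(dx)\propto e^{\theta_{ik}\cdot x}\nu_{ik}(dx)$. For Lebesgue-almost every $\theta$,
$$\limsup_{T\to\infty}\frac{R_T(\nu^\theta)}{\log T}\ge L(\nu^\theta)+V(\nu^\theta).$$

For example, the instances with independent Bernoulli coordinates and means in $(0,1)$ form one such family.

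#### 4.2.3 Discussion and Comparison

For $N=M=D=1$, we have $V=0$ and $L$ is the classical constant [5, 17]. More generally, $V_A=0$ whenever $A$ is a single arm. If $|A|\ge2$ and the covariances are nonsingular, then $V_A>0$. This is because $a_k-a_l$ lies in the range of $\Sigma_k$ and $J_k(a_k-a_l)=-p^A_k(a_k-a_l)$. So $V$ is the additional cost that arises when fairness requires randomization.

As an example, take $N=1$, $W=I$, and two arms with independent Bernoulli coordinates of means $(\frac12+z,\frac12-z)$ and $(\frac12-z,\frac12+z)$, where $0<z<\frac12$. No arm is useless, so $L=0$, while $V=(1-16z^4)/(32z^2)$.

Theorem 2(b) shows that heterogeneity and decentralization do not force the $T^{3/4}$ rate of [23]. Our agents use the same links as theirs, but relay summaries instead of averaging them.

The results have three limitations. Theorem 2(a) is asymptotic, and we claim no efficient implementation of Stage 2. The lower bound for $V$ holds almost everywhere rather than at each instance. The constant and logarithmic factors in Theorem 2(b) are not optimized.

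## A Technical Appendices

### A.1 Related Work

**Fair bandits.** The closest works are [14, 15, 23, 24], whose stochastic guarantees are polynomial in $T$. In our notation, Jones et al. [15] obtain $\tilde O(\sqrt{MKT}+MK)$ efficiently and $\tilde O(\sqrt{KT}+M^2K)$ inefficiently. Nash regret and its extensions [2, 22] measure fairness across rounds, which is a different objective.

**Multi-objective and multi-agent bandits.** Logarithmic bounds are known for Pareto regret [9] and for scalar rewards on random networks [20]. Concave functions of average rewards are studied in [1, 6]. Berthet and Perchet [3] optimize a convex function of the empirical arm proportions. They obtain error $O(\log T/T)$ at a vertex with strictly positive gaps, and $O(\log^2T/T)$ for a strongly convex function with an interior optimum. Those hypotheses exclude the degenerate instances handled here.

**Techniques.** The program defining $L$ follows Graves and Lai [12]. The pilot–test–exploit structure comes from [8, 18], which assume finitely many decisions and a unique optimum. Algorithm 1 builds on successive elimination [10], and exploration by perturbations of second-order cost is familiar from dynamic pricing [7].

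Lemma 1(b) is an explicit Hoffman-type bound [13]. Lemma 1(c) is the standard stability argument under quadratic growth [4]. Logarithmic estimation costs appear in [16]. Our lower bound for $V$ uses the van Trees argument [11], and its almost-everywhere form follows Le Cam [19] and Rissanen [21].

### A.2 Regret Bound for Diluted Elimination

We repeatedly use the telescoping bound $|\prod_ju_j-\prod_ju'_j|\le\|u-u'\|_1$ on $[0,1]^M$.

**Proof of Lemma 1.** (a) Put $u=\mu p$. Along the segment from $u^*$ to $u$, the product has initial derivative $-\Delta\cdot p$. Its second derivative is at most $d(p)^2$ in absolute value. This gives the upper bound.

Since $g\cdot u\le M$, the AM–GM inequality gives
$$\mathrm{NSW}(p,\mu)/F^*\le(g\cdot u/M)^M\le g\cdot u/M.$$
Hence $r(p)\ge\Delta\cdot p/M$.

The logarithm is $1$-strongly concave on $(0,1]$. Therefore $\mathrm{NSW}(p,\mu)/F^*\le e^{-\sigma}$, where $\sigma=\|u-u^*\|_2^2/2\in[d(p)^2/(2M),\,M/2]$. It follows that $r(p)\ge F^*\sigma/(1+\sigma)\ge\gamma d(p)^2/(3M^2)$.

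(b) By compactness, choose the smallest $\tau\in[0,1]$ for which such a decomposition exists, and suppose $\tau>0$. If the support of $q$ contained a basis $A$, we could move a positive multiple of $p^A$ from $q$ into $p^\circ$, contradicting minimality. So the support of $q$ is not sufficient, and $d(q)\ge r(q)\ge\gamma$. Since $\mu p^\circ=u^*$, we get $d(p)=\tau d(q)\ge\tau\gamma$.

(c) Apply (b) to $p'$. We may take $p^\circ\in\mathcal P(A)$: this is automatic if $\tau<1$, and possible by sufficiency if $\tau=1$. The function $f=\mathrm{NSW}(\cdot,\mu')-\mathrm{NSW}(\cdot,\mu)$ has partial derivatives bounded by $M^2\varepsilon$ on $\mathcal P(A)$. By optimality of $p'$,
$$\frac{\gamma\,d(p')^2}{3M^2}\le r(p')\le f(p')-f(p^\circ)\le2M^2\varepsilon\tau\le\frac{2M^2\varepsilon\,d(p')}\gamma.\qquad\blacksquare$$

**Proof of Lemma 2.** List the edges of a spanning tree from the leaves to the root and then back to the leaves. Once these $2(N-1)$ edges have appeared in order, every agent has heard from every other.

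Let $t_s$ be the time at which the last agent finishes block $s$. Let $\Phi_s$ be the further time until the list has appeared. The graphs are independent of the synchronous run, so the conditional mean of $\Phi_s$ is $2(N-1)/\rho$.

All agents start block $s+1$ between $t_s$ and $t_s+\Phi_s$, and hence finish it within $\Phi_s$ rounds of each other. Each then waits at most $\Phi_s+\Phi_{s+1}$ rounds. For the first block take $\Phi_0=0$. $\blacksquare$

Since $r\ge0$, the actual regret is at most the synchronous regret plus the regret of the waiting rounds.

**Proof of Theorem 1.** Call block $s$ *good* if, for every $k\in H$, each agent's count is at least half its conditional mean and $\|\hat\mu_k-\mu_k\|_\infty\le\varepsilon_s$. These conditional means are at least $m2^s$. Within a block, the counts are independent of the rewards. The Chernoff and Hoeffding inequalities therefore bound the probability that some block is not good by
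$$TNK(e^{-m/4}+2Me^{-m})\le1/T.$$
That event contributes at most $N$ to the regret. We bound one agent's regret when all blocks are good.

*Step 1: elimination.* We show by induction that $G\subseteq H$, which implies $|\hat F-F^*|\le M\varepsilon_s$. For $k\in G$, mix weight $\sqrt{\varepsilon_s}$ of arm $k$ into an optimal distribution. By Lemma 1(a), the mixture has regret at most $M^2\varepsilon_s/2$. Its empirical value is thus at least $\hat F-3M^2\varepsilon_s$, and $k$ survives.

If $k\notin G$ survives block $s$, its witness $p$ satisfies
$$\Delta_k\sqrt{\varepsilon_s}/M\le r(p)\le5M^2\varepsilon_s,$$
so $2^s\le(5M^3/\Delta_k)^4$. The exploration weight of arm $k$, summed over the rounds of block $s$, is $m2^s$. Its total over all blocks is therefore at most
$$4m(5M^3/\Delta_k)^4.\tag{4}$$

*Step 2: early blocks.* After block $s$ we have $r(\hat p)\le4M\varepsilon_s$. Each round of block $s+1$ thus costs at most $5M\varepsilon_s$. Let $s_0$ be the first $s$ with $4M\varepsilon_s<\gamma$, so that $\varepsilon_{s_0}\ge\gamma/(4\sqrt2M)$. Blocks $1,\dots,s_0+1$ cost
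$$O(KmM\varepsilon_{s_0}^{-5})=O(KmM^6/\gamma^5).$$

*Step 3: later blocks.* For $s\ge s_0$, a subset of $H$ has empirical value at least $\hat F-2M\varepsilon_s$ exactly when it is sufficient. Arms outside $G$ do not affect sufficiency. Hence line 3 always returns the same basis $A$, and $r(\hat p)\le2M\varepsilon_s<\gamma/2$.

If $|A|>1$, moving the mass $\hat p_k$ to another arm of $A$ leaves an insufficient support and changes NSW by at most $M\hat p_k$. Therefore $\hat p_k\ge\gamma/(2M)$ for all $k\in A$. This also holds if $|A|=1$.

In a block $s\ge s_0+1$, each agent thus pulls each arm of $A$ at least $\gamma h_s/(8M)$ times. Conditionally on the past and on such counts, the expected sum of squared entrywise errors on $A$ is at most $2M^2K/(\gamma h_s)$. By Lemma 1(c), the output of block $s$ satisfies
$$\mathbb E[d(\hat p)^2;\text{ all blocks good}]\le\frac{72M^{10}K}{\gamma^5h_s}.$$
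By Lemma 1(a), the distribution $p$ played in block $s+1$ has
$$r(p)\le\Delta\cdot p+d(\hat p)^2+M^216^{-s-1}.$$
We sum the three terms over rounds.

- Since $\Delta\cdot\hat p=0$, the bound (4) shows that the first terms total $O(mM^{12}\sum_{k\notin G}\Delta_k^{-3})$.
- The second terms contribute $O(M^{10}K/\gamma^5)$ in each of $O(\log2T)$ blocks.
- The third terms total $O(M^2Km)$.

Multiply by $N$ and add the waiting cost from Lemma 2. $\blacksquare$

### A.3 Lower Bound for Optimistic Algorithms

**Proof of Proposition 1.** Giving probability $q$ to arm 2 yields NSW equal to $(1-q^2)/2$. Hence $R_T=\frac12\sum_t\mathbb Eq_t^2$. Let $T$ be large, and suppose $R_T\le T^{1/3}$, since otherwise we are done.

By Cauchy–Schwarz, the final count of arm 2 has mean at most $n=\sqrt{2TR_T}=O(T^{2/3})$. With probability at least $1/2$ it is at most $2n$. We claim that on this event $q_t\ge1/(4\sqrt{n_2})$ for all $t>T/2$. Note that $n_1\ge T/3$ in these rounds.

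For rule (i), $q_t=\min\{1,c_t(n_2^{-1/2}-n_1^{-1/2})\}$, which gives the claim.

For rule (ii), the objective is $(1-q(1-a))(b+q(1-b))$, where $n_2^{-1/2}\le a\le1$ and $\frac12\le b\le\frac12+O(\sqrt{\log T/T})$. Its derivative in $q$ is at least $a/2-(2b-1)-q$. Since $n_2=O(T^{2/3})$, the claim follows.

Thus $R_T\ge cT/n$ for a universal $c>0$. Substituting the value of $n$ gives $R_T=\Omega(T^{1/3})$. $\blacksquare$

### A.4 Regret Bound for Certified Dilution

**Proof of Lemma 3.** (a) For $p\in\mathcal P(G)$, the coordinates of $y=y(p)$ sum to zero. Hence
$$\mathrm{NSW}(p,\mu)/F^*=\prod_j(1+y_j)=1-\|y\|_2^2/2+O(\|y\|_2^3).$$

(b) Consider the equations $\sum_j\mu'_{jk}/(\mu'p)_j=M$, for $k\in A$, in the unknown $p\in\mathbb R^A$. Their Jacobian at $(\mu,p^A)$ is minus the Gram matrix of the $a_k$, which is invertible. The implicit function theorem gives a smooth positive solution $p'$.

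Multiplying equation $k$ by $p'_k$ and summing gives $\sum_kp'_k=1$. So $p'$ is optimal on $A$ by (1), and it is unique by linear independence. Linearizing the equations gives
$$a_k\cdot\Big(y(p')+\sum_{l\in A}p_l^A\xi_l\Big)=\mathbf 1\cdot\xi_k+O(\|\xi\|^2),\qquad k\in A.$$
Since $y(p')=\sum_k(p'_k-p^A_k)a_k$ lies in the span of the $a_k$, this is the stated expansion. $\blacksquare$

**Proof of Theorem 2.** Let $\nu^\circ$ be the instance of rounded rewards. It has the same means as $\nu$ and converges weakly to $\nu$ as $T\to\infty$. The grid has $\Gamma=O((\log\ell)^D)$ points. In Steps 1 and 2, constants do not depend on the instance. From Step 3 on, the instance is fixed and $T$ is large.

*Step 1: a clean event.* Let $n_{ik}(t)$ be the count after $t$ synchronous rounds, and let $\bar n_{ik}(t)=\sum_{s\le t}p^s_{ik}$. Let $\mathcal E$ be the event that all of the following hold.

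- Every set $\mathcal C$ that is formed contains $\nu^\circ$.
- For all $i,k$ and $n\le T$, the mean of the first $n$ utility vectors of $(i,k)$ is within $\sqrt{2\ell/n}$ of its expectation in each coordinate.
- For all $i,k,t$, $|n_{ik}(t)-\bar n_{ik}(t)|\le C(\sqrt{\ell\,\bar n_{ik}(t)}+\ell)$.

Given the pilot and the counts of a test block, there are at most $(h+1)^{NK\Gamma}$ possible tuples of histograms. By the method of types, each has probability at most $\exp(-\sum n_{ik}\mathrm{KL}(\hat\nu_{ik}\|\nu^\circ_{ik}))$. Since $NK\Gamma\log(h+1)=o(\eta\ell)$, the first condition fails with probability $O(1/T)$.

The same bound holds for the second condition by Hoeffding's inequality. It holds for the third by Freedman's inequality and a union bound over the values of $\lceil\bar n_{ik}(t)\rceil$. Thus $\mathcal E^c$ contributes $O(1)$ to the regret.

On $\mathcal E$ we have $G\subseteq\hat G$, and $\mu^-\le\mu\le\mu^+$ on $\hat G$. In particular $F^*\le\mathrm{NSW}(p^+,\mu^+)$.

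*Step 2: the worst-case bound.* Stages 1 and 2 last $O(\ell^{1.3})$ rounds. Stage 3 has $O(\sqrt T)$ blocks, so waiting costs $O(\sqrt T)$. On $\mathcal E$, a block satisfying (2) costs at most $2\ell^2$ per agent.

In any other block, on $\mathcal E$,
$$r(p^+)\le2M\sum_kp_k^+\omega_k\le2M\sum_i\sum_kp_k^+\sqrt{2\ell/n_{ik}},$$
with counts taken at the start of the block. Agent $i$ draws from $p^+$, so its inner sum is the conditional mean of $\sqrt{2\ell/n_{ik}}$ at the arm it pulls. At its $n$th pull of an arm, this quantity is at most
$$\sqrt{2\ell/\max\{\ell,\ n-\lceil\sqrt T\rceil\}}.$$
These bounds sum to $O(K\sqrt{T\ell})$. This proves part (b).

*Step 3: identification.* On $\mathcal E$, consider the final set $\mathcal C$ and any $\lambda\in\mathcal C$. Each agent has at least $\ell^{1.1}$ samples of each arm in $\hat G$. By Pinsker's inequality, the utility matrix of $\lambda$ is within $O(\ell^{-0.05})$ of $\mu$ on $\hat G$.

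The set $\hat G$ is sufficient for $\mu$, so $\lambda$ has positive optimal value. The optimum of $\lambda$ is supported on $G(\lambda)\subseteq\hat G$. By Lemma 1(c), the prices of $\lambda$ and its gaps on $\hat G$ are within $O(\ell^{-0.05})$ of the true ones.

Every arm of $\hat G$ has zero gap for some such $\lambda$. Hence $\hat G=G$ for large $T$. Also $|\hat v-v|=o(\eta)$ on subsets of $G$, and $\eta\to0$. Therefore $\mathcal A$ is exactly the family of bases.

*Step 4: the cost of the plan.* Call the pilot *accurate* if $\|\tilde\nu_{ik}-\nu^\circ_{ik}\|_1\le\ell^{-0.4}$ for all $i,k$. By Hoeffding's inequality, this fails with probability at most $2NK\Gamma e^{-2\ell^{0.1}/\Gamma^2}=o(\ell^{-2})$. For an accurate pilot, $\sup_p|\tilde r(p)-r(p)|=O(\ell^{-0.4})$. Lemma 1(c) also gives $\tilde g=g+O(\ell^{-0.4})$ and $\tilde G=G$.

Fix $\delta>0$. By slightly enlarging a near-optimal allocation, choose $x^*$ with positive entries such that $I_k(x^*)>1$ for $k\notin G$ and $\sum_i\mathrm{cost}(x_i^*)<L+\delta$. Choose finite families $(\tau_{is},q^{is})$ that supply $x^*_i$ at total cost below $L+\delta$.

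Consider the following comparison plan. Agent $i$ plays each $q^{is}$ for $\lceil\tau_{is}\ell\rceil$ rounds. In the remaining $h-O(\ell)$ rounds, it plays an optimal distribution mixed with weight $3K\ell^{-0.2}$ of $\mathrm{Unif}(G)$. By Lemma 1(a), these remaining rounds cost $O(h\ell^{-0.4})=O(\ell^{0.9})$. The plan satisfies (P1).

It also satisfies (P2) for all large $T$ and all accurate pilots. Otherwise, along a sequence of horizons, some $k\notin G$ has violating laws with $\sum_ix^*_{ik}\mathrm{KL}(\kappa_i\|\lambda_i)\le1+3\eta$. Here $\kappa_i\to\nu_{ik}$ weakly. Along a subsequence, $\lambda$ converges weakly to some $\lambda^\infty$ with $g\cdot u(\lambda^\infty)\ge M$. Relative entropy is jointly lower semicontinuous under weak convergence. Hence $I_k(x^*)\le1$, a contradiction.

The chosen plan is no more expensive than the comparison plan under $\tilde r$. Its true cost is therefore at most $(L+\delta)\ell+O(\ell^{0.9})$.

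*Step 5: retries are rare.* Fix an accurate pilot. By (P1) and the Chernoff and Hoeffding inequalities, with probability $1-o(\ell^{-2})$,
$$n_{ik}\ge(1-\eta)x_{ik}\quad\text{and}\quad\|\hat\nu_{ik}-\tilde\nu_{ik}\|_1\le\eta\qquad\text{for all }i,k.$$
In that case $n_{ik}\ge\ell^{1.1}$ for $k\in G$. Take $\lambda\in\mathcal C$, with utility matrix $\mu'$. Since $(1-\eta)(1+3\eta)>1+\eta$, condition (P2) forces $\tilde g\cdot\mu'_k<M-\eta$ for every $k\notin G$.

By Pinsker's inequality and Lemma 1(c), the optimum of $\mu'$ restricted to $G$ has prices $g'=g+O(\ell^{-0.05})=\tilde g+o(\eta)$. Thus $g'\cdot\mu'_k<M$ for $k\notin G$. By (1), the restricted optimum is global and $G(\lambda)\subseteq G$. So $\hat G\subseteq G$ and no retry occurs.

The exceptional events of Steps 4 and 5 contribute $o(\ell^{-2})\,O(\ell^{1.3})$ to the regret of Stages 1 and 2. Since $\delta$ is arbitrary, these stages cost at most $(L+o(1))\ell$ in expectation.

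*Step 6: on $\mathcal E$, condition (2) always holds.* In Stage 3, $n_{ik}(t)\ge\ell^{1.1}$ for $k\in G$. Hence, uniformly in $t$, we have $n_{ik}(t)=(1+o(1))\bar n_{ik}(t)$ and $\omega_k=o(1)$ on $G$. Lemma 3(b) then gives $\hat p^A=p^A+o(1)$ for every basis $A$.

Condition (2) is trivial for $t<\ell^2$. Let $t\ge\ell^2$, and suppose that it held in all earlier blocks. Let $S$ be the union of the bases, and let $\omega_S,\omega_G$ be the largest widths on $S$ and $G$. Stage 3 began at time $O(\ell^{1.3})=o(t)$. The counts are therefore $\Omega(\alpha t)$ on $S$ and $\Omega(\sqrt{t/\ell})$ on $G$, which gives
$$\omega_S+\omega_G^2=O(\ell^{3/2}/\sqrt t).\tag{5}$$

By Lemma 1(b), any $p\in\mathcal P(G)$ has mass at most $d(p)/\gamma$ outside $S$. With Lemma 1(a),
$$\mathrm{NSW}(p,\mu^+)\le F^*-\frac{\gamma\,d(p)^2}{3M^2}+2M\Big(\omega_S+\frac{\omega_G\,d(p)}\gamma\Big)\le F^*+O(\omega_S+\omega_G^2).$$
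Lemma 1(c) gives $d(q)=O(\omega_S+\beta)$, so $\mathrm{NSW}(q,\mu^-)\ge F^*-O(\omega_S+\beta)$. By (5), the left side of (2) is $O(\ell^{3/2}/\sqrt t)$. This completes the induction.

*Step 7: the cost of tracking.* Let $Z_{ik}(n)$ be the sum of the first $n$ centered vectors $\mathrm{diag}(g)WX_{ik}$.

First consider blocks with $t<\ell^2$. On $\mathcal E$, Lemma 1 gives
$$r(q)=O\Big(\beta^2+\sum_{i,k}\sup_{n\ge\ell^{1.1}}\|Z_{ik}(n)/n\|^2\Big).$$
By Doob's inequality for reverse martingales, the right side has mean $O(\ell^{-1.1})$. These blocks contain $O(\ell^2)$ rounds and so cost $O(\ell^{0.9})$.

Now let $t\ge\ell^2$, $A=A_1$ and $m_k=\lfloor p_k^At\rfloor$. By Step 6, there is a deterministic $\delta_T\to0$ such that $|n_{ik}(t)-m_k|\le\delta_Tm_k$ on $\mathcal E$ for $k\in A$. Doob's inequality over this window shows that, on $\mathcal E$,
$$Z_{ik}(n_{ik}(t))/n_{ik}(t)-Z_{ik}(m_k)/m_k$$
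has $L^2$ norm $o(t^{-1/2})$, uniformly in $t$.

By (5), the two exploration components of $q$ change $y(q)$ by $O(\alpha\omega_S+\beta)=O((\ell t)^{-1/2})$. The remainder in Lemma 3(b) is $o(1)\|\xi\|$ on $\mathcal E$. Consequently, on $\mathcal E$,
$$y(q)=\sum_{k\in A}\frac{J_k}{Nm_k}\sum_iZ_{ik}(m_k)+o_{L^2}(t^{-1/2}).$$
The vectors $Z_{ik}(m_k)$ are independent and centered. Also $y(q)=o(1)$ on $\mathcal E$. Lemma 3(a) therefore yields
$$\mathbb E[r(q);\mathcal E]\le\frac{V_A+o(1)}{Nt}.$$

Summing over the $N$ agents and the blocks, of lengths $\lceil\sqrt t\rceil$, gives at most $(V_A+o(1))\ell$. By Lemma 2, waiting adds $O(1)$ in Stages 1 and 2. It multiplies the regret of Stage 3 by $1+o(1)$, because the block lengths there tend to infinity with $T$. This proves part (a). $\blacksquare$

### A.5 Lower Bound for Consistent Algorithms

**Proof of Theorem 3(a).** Let $n_i\in\mathbb R^K$ be the final counts of agent $i$. By (3) and Jensen's inequality,
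$$R_T\ge\sum_{i,t}\mathbb E\,\mathrm{cost}(p_i^t)\ge\sum_i\mathrm{cost}(\mathbb En_i).$$
It therefore suffices to prove
$$\liminf_{T\to\infty}\frac1\ell\sum_i\mathrm{cost}(\mathbb En_i)\ge L.\tag{6}$$

Suppose first that $u^*=\mathbf 1$. Every $\lambda$ in the definition of $I_k$ is then concentrated on $\{WX=\mathbf 1\}$. So $I_k(x)=\infty$ for every positive $x$ and every $k\notin G$, and $L=0$.

Otherwise $\|g\|_1>M$. We may assume the lower limit in (6) is finite. By (3), it is attained along a subsequence on which $\mathbb En_{ik}/\ell\to x_{ik}$ for all $k\notin G$.

Fix $k\notin G$ and $\lambda$ with $g\cdot u(\lambda)\ge M$. For small $\varepsilon>0$, let $\nu'$ differ from $\nu$ only at arm $k$, where
$$\nu'_{ik}=(1-\varepsilon-\varepsilon^2)\lambda_i+\varepsilon\delta_{\mathbf 1}+\varepsilon^2\nu_{ik}.$$
Here $\delta_{\mathbf 1}$ is the point mass at the all-ones vector. Each $\mathrm{KL}(\nu_{ik}\|\nu'_{ik})$ is finite and at most $\mathrm{KL}(\nu_{ik}\|\lambda_i)-\log(1-\varepsilon-\varepsilon^2)$. Also $g\cdot\mu'_k>M$, so by (1) the optimal value of $\nu'$ is $F^*+c$ for some $c>0$.

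Under $\nu'$, a distribution $p$ has regret at least $c-Mp_k$. Under $\nu$, it has regret at least $\Delta_kp_k/M$. Let $Y$ be the event $\{\sum_{i,t}p^t_{ik}\ge cNT/(2M)\}$. Consistency gives $\mathbb P_\nu(Y)+\mathbb P_{\nu'}(Y^c)\le T^{-1+o(1)}$.

The Bretagnolle–Huber inequality bounds this sum below by $\frac12e^{-\mathrm{KL}(\mathbb P_\nu\|\mathbb P_{\nu'})}$. By the chain rule,
$$\sum_i\mathbb En_{ik}\,\mathrm{KL}(\nu_{ik}\|\nu'_{ik})\ge(1-o(1))\ell.$$
Letting $T\to\infty$ and then $\varepsilon\to0$ gives $I_k(x)\ge1$. Continuity of $\mathrm{cost}$ now proves (6). $\blacksquare$

**Proof of Theorem 3(b).**

*Step 1: almost every instance is regular.* Call an instance *regular* if $G$ is a basis. The map from $\theta$ to the reward means is a diffeomorphism onto an open subset of $(0,1)^{NKD}$.

If an instance is not regular, some basis $A$ and some $k\notin A$ satisfy $g\cdot\mu_k=M$. The vector $g$ is determined by the arms of $A$. Given their means, this is a nontrivial linear equation in the means of arm $k$. By Fubini's theorem, irregular parameters form a null set.

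Fix $A$, and let $\Theta$ be the set of regular parameters with $G=A$. By Lemma 3(b) and (1), $\Theta$ is open. On $\Theta$, the unique optimum $p^*(\theta)$ is smooth and $V$ is continuous. Let $\pi$ be the map that moves all mass outside $A$ to one fixed arm of $A$. Define
$$Q(\theta)=\sup_{B\in\mathbb N}\ \limsup_{T\to\infty}\ \frac1\ell\sum_{i,t}\mathbb E_\theta\min\{r_\theta(\pi p_i^t),\,B/t\}.$$

*Step 2: the two costs add.* Fix $\theta\in\Theta$ and $\delta\in(0,1)$. The mass of $p$ outside $A$ is $O(\Delta\cdot p)$. By smoothness of $r$,
$$r(p)-r(\pi p)=\big(1+O(\|p-p^*\|)\big)\,\Delta\cdot p.$$
Near $p^*$, this and (3) give $r(p)\ge(1-\delta)\mathrm{cost}(p)+r(\pi p)$. Outside that neighborhood, $r(p)\ge(1-\delta)\mathrm{cost}(p)+\delta r(p)$, and $\delta r(p)$ is at least some $c>0$. Hence, for all $p$,
$$r(p)\ge(1-\delta)\,\mathrm{cost}(p)+\min\{r(\pi p),c\}.$$
We have $B/t\le c$ for all but finitely many $t$. Summing, applying (6) and letting $\delta\to0$ gives
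$$\limsup_{T\to\infty}R_T/\ell\ge L(\theta)+Q(\theta).$$
It remains to show that $Q\ge V$ almost everywhere on $\Theta$.

*Step 3: localization.* Suppose not. By continuity of $V$, there are $\theta_0\in\Theta$ and $\delta>0$ with the following property. For every small $\varepsilon$, the $\varepsilon$-ball around $\theta_0$ contains a set $E$ of positive measure on which $Q\le V(\theta_0)-\delta$.

Below, quantities without an argument are evaluated at $\theta_0$. The symbol $o(1)$ refers to $T\to\infty$ followed by $\varepsilon\to0$, uniformly over $t\in[T^\varepsilon,T]$.

Fix a smooth, compactly supported density $\phi$ with finite Fisher information. Draw $\vartheta$ uniformly from $E$ and, independently, $\zeta\sim\phi$. Run the algorithm on the instance with parameter
$$\theta=\vartheta+\zeta/(\varepsilon\sqrt t).$$
Translations are continuous in $L^1$, so the law of $\theta$ tends to $\mathrm{Unif}(E)$ in total variation as $T\to\infty$.

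For each fixed parameter in $E$, Lemma 1(a,b) gives $\|p-p^*(\theta)\|_1=O(\sqrt{r_\theta(p)})$. By Cauchy–Schwarz and consistency,
$$\left|\frac{\mathbb E_\theta n_{ik}(t)}t-p^*_k(\theta)\right|=O\big(\sqrt{R_T(\nu^\theta)/t}\big)\to0.$$
Bounded convergence and the total variation limit then give, in the randomized experiment,
$$\mathbb En_{ik}(t)=(p^*_k+o(1))t.\tag{7}$$

Fix an agent, and write $p^t$ for its distribution in round $t$. Uniformly near $\theta_0$, $r_\theta(p)$ is bounded above and below on $\mathcal P(A)$ by positive multiples of $\|p-p^*(\theta)\|^2$. For a large constant $C_1$, set
$$\bar p=\begin{cases}\pi p^t&\text{if }\|\pi p^t-p^*(\vartheta)\|\le C_1/(\varepsilon\sqrt t),\\ p^*(\vartheta)&\text{otherwise.}\end{cases}$$
Since $\|p^*(\theta)-p^*(\vartheta)\|=O(1/(\varepsilon\sqrt t))$, the replacement can only reduce the regret. Thus, for some integer $B=B(\varepsilon)$,
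$$r_\theta(\bar p)\le\min\{r_\theta(\pi p^t),\,B/t\}.\tag{8}$$
Let $y$ be the affine map of Lemma 3 at $\theta_0$, and put $\psi(\theta)=y(p^*(\theta))$. By Lemma 3(a), continuity in $\theta$, and linear independence of the $a_k$,
$$r_\theta(\bar p)\ge(1-o(1))\frac{F^*}2\|y(\bar p)-\psi(\theta)\|_2^2.\tag{9}$$

*Step 4: the information inequality.* Let $C_{ik}(\theta)$ be the covariance matrix of $\nu^\theta_{ik}$. It is both the derivative of the mean with respect to $\theta_{ik}$ and the Fisher information of one sample. Fix $j\in[M]$ and define a direction $z$ by
$$z_{ik}=\frac{W^\top\mathrm{diag}(g)J_k^\top e_j}{Np_k^*}\quad(k\in A),\qquad z_{ik}=0\quad(k\notin A).$$
By Lemma 3(b),
$$z\cdot\nabla\psi_j(\theta_0)=\sum_{i,k}p_k^*\,z_{ik}^\top C_{ik}z_{ik}=\sum_{k\in A}\frac{(J_k\Sigma_kJ_k^\top)_{jj}}{Np_k^*}=:s_j.$$

Given $\vartheta$, consider the joint density of $\theta$ and the whole history before round $t$. Let $U$ be the derivative of its logarithm with respect to $\theta$ in direction $z$. The likelihood is a finite product of smooth positive tilts, and $\phi$ has compact support. Integration by parts therefore gives
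$$\mathbb E\big[(y_j(\bar p)-\psi_j(\theta))U\big]=\mathbb E[z\cdot\nabla\psi_j(\theta)]=s_j+o(1).$$
The likelihood part of $U$ is a sum of martingale differences, and it is orthogonal to the prior part. By (7),
$$\mathbb EU^2=\sum_{i,k}\mathbb E\big[n_{ik}(t-1)\,z_{ik}^\top C_{ik}(\theta)z_{ik}\big]+O(\varepsilon^2t)=(s_j+o(1))t.$$
Cauchy–Schwarz yields $\mathbb E(y_j(\bar p)-\psi_j(\theta))^2\ge(s_j-o(1))/t$. This holds trivially if $s_j=0$.

Now sum over $j$, using $\frac{F^*}2\sum_js_j=V(\theta_0)/N$. By (8) and (9),
$$\mathbb E\min\{t\,r_\theta(\pi p^t),B\}\ge V(\theta_0)/N-o(1).$$
The integrand is bounded by $B$, so the same inequality holds with $\theta\sim\mathrm{Unif}(E)$.

Divide by $t\ell$ and sum over the agents and over $t\in[T^\varepsilon,T]$. The normalized sums defining $Q$ are bounded by $2NB$. The reverse Fatou lemma therefore shows that the average of $Q$ over $E$ is at least $(1-\varepsilon)V(\theta_0)-o(1)$. For small $\varepsilon$, this contradicts $Q\le V(\theta_0)-\delta$ on $E$. $\blacksquare$
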